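\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\proj}[1]{\lvert #1\rangle\!\langle #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{The Sharp Constant in the Quantum Query Complexity of\\ Tsallis Entropy Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to a factor $1+o(1)$, the number of state-preparation queries needed to estimate the Tsallis entropy of order $q\ge2$ of an unknown quantum state or probability distribution.
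For additive error $\eps$, failure probability $\delta$ and unrestricted dimension, it is
\[
 (1+o(1))\,\sqrt{2q}\Bigl(1-\frac1{2q}\Bigr)^{q-1/2}\frac{c_\delta}{(q-1)\eps}
 \qquad\text{as } q\eps\to0,
\]
where $c_\delta\sim\frac12\ln(1/\delta)$ is defined by Slepian's concentration problem.
The formula holds for every real $q\ge2$, and the $o(1)$ is uniform over all integer orders and all $\delta\le1/3$. We also obtain the sharp constant in each dimension.
The previous upper and lower bounds for growing $q$, due to Wang (arXiv 2025), were a factor $\Theta(\sqrt{\log(1/q\eps)})$ apart.
The main tool is a quantum walk that encodes the mean of a many-copy observable in an eigenphase while querying only one copy per step.
\end{abstract}

\tableofcontents

\section{Introduction}

The Tsallis entropy of order $q$ of a quantum state $\rho$ is
\[
 \mathrm S_q(\rho)=\frac{1-\mathrm F_q(\rho)}{q-1},\qquad\text{where }\mathrm F_q(\rho)=\tr(\rho^q).
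\]
Probability distributions correspond to diagonal states.
Suppose that an $N$-dimensional state $\rho$ is given by a unitary oracle that prepares a purification of it.
Let $Q(q,\eps,\delta,N)$ be the least number of queries with which $\mathrm S_q(\rho)$ can be estimated to additive error $\eps$ with failure probability at most $\delta$.

For integer $q$, the Shift test \cite{EAO02} and amplitude estimation \cite{BHMT02} give $O(1/\eps)$ queries when $\delta=1/3$.
Wang \cite{Wan25} showed that the problem gets easier as $q$ grows. He used this to reprove the tight $\Omega(\sqrt n)$ bound of \cite{NR76} on the approximate degree of $x^n$.

\begin{theorem}[Previous bounds, {\cite[Theorems 5.1 and 5.2]{Wan25}}]\label{thm:wang}
For integer $q\ge2$ and sufficiently small $\eps$,
\[
 \Omega\Bigl(\frac1{\sqrt q\,\eps}\Bigr)\le Q(q,\eps,1/3,N)\le O\Bigl(\frac{\sqrt{\log(1/q\eps)}}{\sqrt q\,\eps}\Bigr).
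\]
\end{theorem}

We remove the logarithmic gap, and then the remaining constant-factor gap, jointly in all four parameters.

\subsection{An estimator with the optimal constant}

The answer involves two quantities. The first depends on the confidence level.
Let $\lambda(c)$ be the largest fraction of its squared $L^2$ norm that a function with frequencies in $[-c,c]$ can have on $[-1,1]$, and define $c_\delta$ by $\lambda(c_\delta)=1-\delta$.
The second depends on the order and the dimension:
\[
 L_{q,N}=2q\max_{\rho}\sqrt{\mathrm V_q(\rho)},\qquad \mathrm V_q(\rho)=\mathrm F_{2q-1}(\rho)-\mathrm F_q(\rho)^2,
\]
where the maximum is over $N$-dimensional states. By Lemma~\ref{lem:L}, as $N\to\infty$ it increases to
\[
 L_q=\sqrt{2q}\Bigl(1-\frac1{2q}\Bigr)^{q-1/2}.
\]
Throughout, we fix an arbitrary $\tau\in(0,1]$ and put $\mathcal I=\{2\}\cup[2+\tau,\infty)$.
This set contains all integer orders $q\ge2$. It contains any given real order $q\ge2$ once $\tau$ is small enough.

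\begin{theorem}[Sharp query complexity, Theorems~\ref{thm:upper} and~\ref{thm:lower} combined]\label{thm:main}
For every $\zeta>0$ there is $\eta_0=\eta_0(\zeta,\tau)>0$ such that, for all $q\in\mathcal I$, $N\ge2$, $\delta\in(0,1/3]$ and $0<\eps\le\eta_0/(q-1)$,
\[
 (1-\zeta)\frac{c_\delta L_{q,N}}{(q-1)\eps}\le Q(q,\eps,\delta,N)\le(1+\zeta)\frac{c_\delta L_{q,N}}{(q-1)\eps}.
\]
The lower bound already holds for probability distributions.
\end{theorem}

In particular, not knowing the eigenbasis of $\rho$ costs nothing to first order, however large the dimension is.
Some restriction on $q\eps$ is necessary, since no query is needed when $\eps\ge\frac1{2(q-1)}$.
Up to a constant factor the upper bound holds for every $\eps$: Theorem~\ref{thm:logfree} gives $Q=O(\frac{\log(1/\delta)}{\sqrt q\,\eps})$.

\begin{corollary}[Explicit constants]
Let $q\eps\to0$.
\begin{itemize}
\item For purity estimation, $\sup_N Q(2,\eps,\delta,N)=(\frac{3\sqrt3}4+o(1))\,c_\delta/\eps$.
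\item If $q\to\infty$ and $\delta\to0$, at any rates, then for all $N\ge2$,
\[
 Q(q,\eps,\delta,N)=(1+o(1))\frac{\ln(1/\delta)}{\sqrt{2eq}\,\eps}.
\]
\end{itemize}
\end{corollary}

\subsection{Mean estimation for many-copy observables}

\paragraph{Warm-up: purity via the SWAP test.}
Let $\psi$ be the purification and write $\mathrm F_2(\rho)=\cos\vartheta$.
Swapping two copies of $\rho$ and then reflecting about $\psi^{\otimes2}$ is a rotation by $\vartheta$, which costs four queries.
With optimal phase estimation this gives about $4c_\delta/\eps$ queries, whereas the true constant is $3\sqrt3/4\approx1.30$.

The loss comes from the variance of the SWAP observable.
Averaging it over all pairs among $m$ copies lowers the variance to about $4\mathrm V_2(\rho)/m$, which saves a factor of order $\sqrt m$ in the number of reflections.
However, each reflection about $\psi^{\otimes m}$ then takes about $\sqrt m$ queries.
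Nesting the two procedures loses constant and logarithmic factors.

\paragraph{A single walk.}
We merge the two procedures into one unitary. It reflects one copy, chosen in superposition, and applies a Cayley transform of the observable.

\begin{theorem}[Theorem~\ref{thm:meta}, informal]
Let $X$ be a known observable on $m$ copies whose variance in $\psi^{\otimes m}$ is at most $\sigma^2/m$.
Given a rough estimate of its mean, the mean can be estimated to a sufficiently small error $\eta$, with failure probability $\delta$, using $(2+o(1))\,c_\delta\sigma/\eta$ queries.
\end{theorem}

For integer $q$, averaging the Shift observable gives $2\sigma\approx L_{q,N}$.
For non-integer $q$, we split off a small remainder and estimate it separately at negligible cost.
When $q$ is very large, even preparing $q$ copies exceeds the budget. In that regime $\mathrm F_q$ is close to $\mathrm F_2^{q/2}$, and we estimate the purity with a variance bound adapted to the input.

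For the lower bound, we rotate the oracle in the direction in which $\mathrm F_q$ changes fastest, at rate $L_{q,N}$.
The amplitudes of a $T$-query algorithm have frequencies at most $T$ in the rotation angle, and this limits how well the angle can be located.

\subsection{Related work}

\paragraph{Batch estimators.}
The closest algorithm is that of Xiong \cite[Section III]{Xio26}, for power sums of distributions of fixed integer order.
It applies mean estimation to a collision statistic on $m$ samples and reflects about the batch with $\widetilde O(\sqrt m)$ queries.
This is the nested procedure described above.
Our walk with the observable set to zero is the Szegedy-type walk \cite{Sze04} used there for the reflection.
The Cayley transform comes from the mean estimator of Kothari and O'Donnell \cite{KO23}, whose unitary corresponds to $m=1$.
The combined walk and its sharp spectral analysis are, to our knowledge, new.
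The averaged observables are quantum U-statistics \cite{Hoe48,GB10,DWC26}.

\paragraph{Constants in phase estimation.}
Optimal confidence intervals for a phase are given by prolate spheroidal functions \cite{IH09}.
Running a walk forwards and backwards in superposition saves a factor of two \cite{BGB18}.
Our lower bound localizes the parameter with a band-limited prior, an idea from \cite{GDWB20}.

\subsection{Discussion}

Our results concern queries, and we make no claim about gate complexity. The following questions remain open.
\begin{itemize}
\item Is the upper bound uniform as non-integer $q$ decreases to $2$? Our $\eta_0$ depends on $\tau$.
\item What is the size of the second-order term in Theorem~\ref{thm:main}?
\end{itemize}

\section{Review of Tsallis Entropy Estimation}

\paragraph{Growing order.}
Theorem~\ref{thm:wang} is the best earlier result known to us.
As noted in \cite{Wan25}, its upper bound was also obtained in concurrent work.

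\paragraph{Fixed order.}
Chen, Gao, Li, Wang and Wang \cite{CGL26} developed multi-level estimators for distributions.
For quantum states, Huang, Li, Zhang, Wu and Zhang \cite{HLZ26} obtained $\widetilde O(1/\eps)$ queries for real $q\ge2$ and $\widetilde O(\eps^{-1/(q-1)})$ queries for $1<q<2$.
The latter is tight up to logarithmic factors \cite{Wan26}, so Theorem~\ref{thm:main} cannot extend to $1<q<2$.
Liu and Wang \cite{LW26} proved a lower bound of $\Omega(\log(1/\delta)/\eps)$ for fixed $q$.
None of these bounds identifies the leading constant.

\section{Preliminaries}

Implicit constants may depend on $\tau$, and on nothing else unless indicated.
We drop the argument $\rho$ from $\mathrm F_q$ and $\mathrm V_q$ when it is clear.

\subsection{Quantum query model}

The oracle $\cO$ acts on a finite-dimensional space $\cH=\cH_{\mathsf A}\otimes\cH_{\mathsf B}$ and prepares $\psi=\cO\ket0$, where $\tr_{\mathsf B}\proj\psi=\rho$.
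Each use of $\cO$ or $\cO^\dagger$, controlled or not, is one query. Other operations are free.
An estimator must work for every such oracle, and queries are counted in the worst case.
Estimating $\mathrm S_q$ to error $\eps$ is the same as estimating $\mathrm F_q$ to error $(q-1)\eps$.

\subsection{Band-limited functions and phase estimation}

A function $f\in L^2(\mathbb R)$ has \emph{bandwidth} $c$ if $f(x)=(2\pi)^{-1/2}\int_{-c}^c\hat f(s)e^{isx}\,ds$.
Its \emph{energy} on a set is the integral of $|f|^2$ over that set.

\begin{fact}[\cite{SP61,Fuc64}]
The maximum defining $\lambda(c)$ is attained. The function $\lambda$ is a continuous increasing bijection from $(0,\infty)$ to $(0,1)$, and $1-\lambda(c)\sim4\sqrt{\pi c}\,e^{-2c}$ as $c\to\infty$.
\end{fact}

Thus $c_\delta$ is positive and continuous, and $c_\delta\sim\frac12\ln(1/\delta)$ as $\delta\to0$. Hence, uniformly in $\delta\in(0,1/3]$,
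\begin{equation}\label{eq:stable}
 c_\delta=\Theta(\log(1/\delta)),\qquad c_{(1+o(1))\delta}=(1+o(1))\,c_\delta.
\end{equation}
By rescaling, the largest fraction of energy that a function of bandwidth $T$ can have on an interval of length $2\Delta$ is $\lambda(T\Delta)$.
Summing over coordinates gives the same bound for vector-valued functions.

\begin{lemma}[Phase estimation, cf.\ \cite{IH09}]\label{lem:pe}
Given an eigenvector of a unitary $U$ with eigenvalue $e^{i\phi}$, one use of $\sum_{|j|\le n}\proj j\otimes U^j$ suffices to estimate $\phi$ modulo $2\pi$ to error $c_\delta/n$ with failure probability at most $\delta$.
\end{lemma}

Appendix~\ref{app:pe} proves this non-asymptotic form.

\subsection{Polynomial approximation}

For $r\colon[-1,1]\to\mathbb R$, let $E_d(r)$ be the least uniform error of a polynomial approximation of degree at most $d$.
For $\alpha\in(0,1]$, let $\|r\|_{1,\alpha}$ be the sum of $\|r\|_\infty$, $\|r'\|_\infty$ and the $\alpha$-H\"older constant of $r'$.

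\begin{fact}[Jackson's theorem, cf.\ \cite{Tim63}]\label{fact:jackson}
If $\frac{d}{d\theta}r(\cos\theta)$ is $\alpha$-H\"older with constant $M$, then $E_d(r)=O(Md^{-1-\alpha})$ for $d\ge1$.
In particular, $E_d(r)=O(\|r\|_{1,\alpha}\,d^{-1-\alpha})$.
\end{fact}

\subsection{Quantum algorithmic tools}

\begin{lemma}[{\cite{GSLW19,BHMT02}; see \cite[Section 4]{Wan25}}]\label{lem:poly}
Let $p$ be a real polynomial of degree at most $d$, where $d\ge1$, with $|p|\le a$ on $[-1,1]$.
For all $\eta>0$ and $\delta\le1/3$, one can estimate $\tr(\rho\,p(\rho))$ to error $\eta$ with failure probability $\delta$ using $O(ad\log(1/\delta)/\eta)$ queries.
\end{lemma}

This is singular value transformation, the Hadamard test and amplitude estimation, applied to the even and odd parts of $p/a$ and followed by a median. If $\eta\ge a$, output $0$.

For a unit vector $\Psi$ and an observable $X$ with mean $F=\ip\Psi{X\Psi}$, write $\Var_\Psi(X)=\|(X-F)\Psi\|^2$.

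\begin{lemma}[U-statistics, cf.\ \cite{Hoe48,GB10}]\label{lem:ustat}
Let $p(x)=\sum_{j=1}^kp_jx^j$ be real, let $B\ge\sum_j|p_j|$, and let $m\ge k$.
There is an observable $X$ on $\cH^{\otimes m}$, independent of the oracle, with $\|X\|\le B$, whose mean in $\Psi=\psi^{\otimes m}$ is $F=\tr p(\rho)$ and which satisfies
\[
 m\Var_\Psi(X)\le\tr\bigl(\rho\,p'(\rho)^2\bigr)-\bigl(\tr\rho\,p'(\rho)\bigr)^2+\frac{k^2}m(B^2-F^2).
\]
\end{lemma}

Appendix~\ref{app:ustat} gives a proof, since we need the explicit dependence on $k$.

\section{Meta-Algorithm}

This section gives a mean estimator for an arbitrary observable on many copies of $\psi$.

\subsection{Description of the algorithm}

\begin{itemize}
\item \textbf{Setting}: Let $\Psi=\psi^{\otimes m}$. We know an observable $X$ on $\cH^{\otimes m}$ and numbers $B,\sigma>0$ with $\|X\|\le B$ and $m\Var_\Psi(X)\le\sigma^2$. We are given parameters $\eta,\gamma,\delta$ and a number $b$ within $\eta/\gamma$ of $F=\ip\Psi{X\Psi}$.
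\item \textbf{Goal}: Estimate $F$ to error about $\eta$.
\end{itemize}

The walk acts on $\mathbb C^m\otimes\cH^{\otimes m}$. Define an isometry $J$ into this space and a projector $P$ by
\[
 Jx=\frac1{\sqrt m}\sum_{l=1}^m\ket l\otimes x,\qquad P=\sum_{l=1}^m\proj l\otimes\proj\psi_l,
\]
where $\proj\psi_l$ acts on the $l$-th copy. For a known Hermitian operator $H$ on $\cH^{\otimes m}$, put
\[
 U_H=RC,\qquad R=2P-I,\qquad C=2J(I-iH)^{-1}J^\dagger-I.
\]
The operator $C$ acts as $(I+iH)(I-iH)^{-1}$ on $\ran J$ and as $-I$ on its orthogonal complement. So it is unitary, and it needs no queries.
A controlled $R$ needs two queries: move copy $l$ to a fixed position, apply $\cO^\dagger$, a controlled reflection about $\ket0$, and $\cO$, and move the copy back.

It follows that $\sum_{|j|\le n}\proj j\otimes U_H^j$ needs only $2n$ queries.
In round $s=1,\dots,n$, apply $C$ if $j\ge s$, then $R$ if $|j|\ge s$, and then $C^\dagger$ if $j\le-s$.

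We show below that $U_H$ has a small eigenphase, called \emph{good}, which is almost proportional to the mean of $H$.
The constant of proportionality is unknown, so the algorithm measures it by adding a known offset.

\medskip\noindent\textbf{Step 1: Center the observable.}
Set $b_0=b$, $b_1=b-\eta/\gamma^3$ and $H_j=(X-b_j)/\sigma$ for $j=0,1$.

\smallskip\noindent\textbf{Step 2: Prepare eigenvectors.}
For $j=0,1$, prepare an eigenvector of $U_{H_j}$ with a good phase $\phi_j$, with failure probability $\gamma\delta$ (Lemma~\ref{lem:prep}).

\smallskip\noindent\textbf{Step 3: Calibrate.}
Using Lemma~\ref{lem:pe}, obtain $\tilde\phi_1$ within $\eta/(\gamma\sigma)$ of $\phi_1$, with failure probability $\gamma\delta$. Set $\tilde\kappa=\gamma^3\tilde\phi_1/\eta$.

\smallskip\noindent\textbf{Step 4: Measure.}
Using Lemma~\ref{lem:pe} with $n=\lceil c_\delta\sigma/\eta\rceil$, obtain $\tilde\phi_0$ within $\eta/\sigma$ of $\phi_0$, with failure probability $\delta$.

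\smallskip\noindent\textbf{Step 5: Return $b+\tilde\phi_0/\tilde\kappa$.}

\subsection{Correctness}

Phases and their estimates are taken in $(-\pi,\pi]$. Put $\bar P=I-P$ and
\[
 A=J^\dagger\bar PJ=\frac1m\sum_{l=1}^m\bigl(I-\proj\psi_l\bigr).
\]
The kernel of $A$, and hence of $\bar PJ$, is spanned by $\Psi$. On $\Psi^\perp$ we have $I/m\le A\le I$. Inverses of $A$ are taken on $\Psi^\perp$.

\begin{lemma}[Spectrum of the walk]\label{lem:walk}
Let $\mu=\ip\Psi{H\Psi}$, $h=(H-\mu)\Psi$ and $w=\ip h{A^{-1}h}$.
Suppose that $w\le1$, $\Lambda\ge m(1+\|H\|)$ and $|\mu|\le1/(8\Lambda)$.
Call a phase $\phi$ \emph{good} if
\[
 |\phi|\le\frac1{4\Lambda}\qquad\text{and}\qquad\Bigl|\phi-\frac{2\mu}{1+w}\Bigr|\le5\Lambda\mu^2.
\]
In the decomposition of $J\Psi$ into eigenvectors of $U_H$, every phase is either good or larger than $1/(2\Lambda)$ in absolute value. The good phases have total weight at least $1/6$.
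\end{lemma}

\begin{proof}
The subspace $\mathcal S=\ran P+\ran J$ contains $J\Psi$ and is invariant under $R$ and $C$. So it suffices to consider eigenvectors $u\in\mathcal S$.

\emph{The eigenvalue equation.}
Let $|\phi|<\pi$ and $t=\tan(\phi/2)$, so that $e^{i\phi}=(1+it)/(1-it)$.
The equation $U_Hu=e^{i\phi}u$ means $Cu=e^{i\phi}Ru$.
It holds if and only if some $x$ satisfies $J^\dagger u=(I-iH)x$ and $(I+e^{i\phi}R)u=2Jx$. The last equation splits as
\begin{equation}\label{eq:split}
 Pu=(1-it)PJx,\qquad -it\,\bar Pu=(1-it)\bar PJx.
\end{equation}
Since $u\in\mathcal S$, we can write $\bar Pu=-i(1-it)\bar PJy$ with $y\perp\Psi$.
The second equation in \eqref{eq:split} becomes $\bar PJ(x+ty)=0$. So \eqref{eq:split} says that, for some scalar $a$,
\begin{equation}\label{eq:u}
 x=a\Psi-ty,\qquad u=(1-it)(PJx-i\bar PJy).
\end{equation}
Using $Ax=-tAy$, we get $J^\dagger u=(1-it)x-i(1+t^2)Ay$.
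The remaining condition $J^\dagger u=(I-iH)x$ is therefore $Hx=tx+(1+t^2)Ay$. Its components in $\Psi^\perp$ and along $\Psi$ are
\begin{equation}\label{eq:comp}
 D_ty=ah,\qquad a\mu=t\bigl(a+\ip hy\bigr),
\end{equation}
where $D_t$ is the compression of $A+tH-t^2(I-A)$ to $\Psi^\perp$.

\emph{Small phases are good.}
Suppose $|t|\le1/(2\Lambda)$, which is the case when $|\phi|\le1/(2\Lambda)$.
Then $D_t=A^{1/2}(I+M_t)A^{1/2}$, where $M_t$ is Hermitian and
\[
 \|M_t\|\le m(|t|\,\|H\|+t^2)\le\Lambda|t|\le\tfrac12.
\]
Hence $D_t$ is positive definite, and $w_t=\ip h{D_t^{-1}h}$ satisfies $w_t\ge0$ and $|w_t-w|\le2\Lambda|t|$.
If $a=0$, then $y=0$ and $u=0$. So we may take $a=1$, and \eqref{eq:comp} reduces to $y=D_t^{-1}h$ and
\begin{equation}\label{eq:secular}
 \mu=t(1+w_t).
\end{equation}
This gives $|t|\le|\mu|$, so $|\phi|\le2|\mu|\le1/(4\Lambda)$. It also gives
\[
 \Bigl|\phi-\frac{2\mu}{1+w}\Bigr|\le|\phi-2t|+2|\mu|\,|w_t-w|\le\tfrac23|t|^3+4\Lambda\mu^2\le5\Lambda\mu^2.
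\]

\emph{The weight of the good phases.}
By the intermediate value theorem, \eqref{eq:secular} has a solution with $|t|\le|\mu|$.
With $a=1$ and $y=D_t^{-1}h$, the vector $u$ in \eqref{eq:u} is an eigenvector with a good phase, and $\ip{J\Psi}u=1-it$.
Moreover,
\[
 \ip y{Ay}=\|(I+M_t)^{-1}A^{-1/2}h\|^2\le4,\qquad t^2\|y\|^2\le4mt^2\le1.
\]
Thus $\|u\|^2\le(1+t^2)(\|x\|^2+\ip y{Ay})\le6(1+t^2)$, and the squared overlap of $u/\|u\|$ with $J\Psi$ is at least $1/6$.
\end{proof}

To keep the result uniform in $\delta$, the cost of preparing the eigenvector must be linear in $\log(1/\delta)$. We use a counter, as in computing with noisy information \cite{FRPU94}.

\begin{lemma}[Preparing a good eigenvector]\label{lem:prep}
Under the assumptions of Lemma~\ref{lem:walk}, for $\beta\le1/3$, a state with weight at least $1-\beta$ on the good phases can be prepared with $O(\Lambda\log(1/\beta))$ queries.
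\end{lemma}

\begin{proof}
Preparing $J\Psi$ takes $m\le\Lambda$ queries.
Afterwards we apply only controlled powers of $U_H$ to it, so in the analysis we may assume that its eigenphase is measured at once.
By Lemmas~\ref{lem:pe} and~\ref{lem:walk}, a \emph{test} with $O(\Lambda)$ queries decides whether this phase is good. It errs with probability at most $10^{-3}$ and leaves the phase unchanged.

To produce a \emph{candidate}, test $50$ copies of $J\Psi$ and keep the first that passes, or any one if none passes.
The candidate is good with probability at least $1-(5/6)^{50}-0.05\ge0.9$.

Start a counter at $0$ and repeat the following $k$ times.
If the counter is $0$, take a new candidate and set the counter to $1$.
Otherwise, test the current candidate, and add $1$ if it passes and $-1$ if it fails.
Finally, output the current candidate.

Let $Z$ be the counter when the candidate is good, and minus the counter when it is not.
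Each round changes $Z$ by $\pm1$. Whatever the history, the change is $+1$ with probability at least $0.9$.
By Hoeffding's inequality, the final value of $Z$ is positive except with probability $e^{-0.32k}$, and then the output is good.
Take $k=O(\log(1/\beta))$.
\end{proof}

\begin{theorem}[Mean estimation for many-copy observables]\label{thm:meta}
Let $\Lambda=m(1+3B/\sigma)$ and $\delta\le1/3$, and let $\gamma>0$ be smaller than a suitable absolute constant. Suppose that
\begin{equation}\label{eq:cond}
 \eta\le\gamma^5\min\{B,\ \sigma/\Lambda\}.
\end{equation}
Then the meta-algorithm estimates $F$ to error $(1+O(\gamma))\eta$ with failure probability at most $(1+3\gamma)\delta$. On every input, its number of queries is at most
\[
 \frac{2c_\delta\sigma}\eta+O\Bigl(\frac{\gamma\sigma}\eta\log\frac1{\gamma\delta}\Bigr).
\]
\end{theorem}

\begin{proof}
We have $|F-b_j|\le2\eta/\gamma^3\le B$, so $\|H_j\|\le3B/\sigma$.
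The means $\mu_j=(F-b_j)/\sigma$ satisfy $\Lambda|\mu_j|\le2\gamma^2\le1/8$.
The vector $h=(X-F)\Psi/\sigma$ is the same for $j=0$ and $j=1$, and so is $w\le m\|h\|^2\le1$.
Hence Lemmas~\ref{lem:walk} and~\ref{lem:prep} apply to both walks.

Steps 2--4 all succeed except with probability $(1+3\gamma)\delta$. Assume that they do, and put $\kappa=\frac2{\sigma(1+w)}\ge1/\sigma$. Then
\[
 |\phi_j-\kappa(F-b_j)|\le5\Lambda\mu_j^2\le10\gamma^2\kappa|F-b_j|.
\]
The phases and the estimation errors are at most $1/4$ in absolute value, so reduction modulo $2\pi$ has no effect.

We have $F-b_1=(1+O(\gamma^2))\eta/\gamma^3$ and $|\tilde\phi_1-\phi_1|\le\kappa\eta/\gamma$. Therefore $\tilde\kappa=(1+O(\gamma^2))\kappa$, and
\[
 \bigl|\tilde\phi_0/\tilde\kappa-(F-b)\bigr|\le O(\gamma^2)|F-b|+(1+O(\gamma^2))\frac{\eta}{\sigma\kappa}\le(1+O(\gamma))\eta.
\]
Step 4 uses at most $2c_\delta\sigma/\eta+2$ queries.
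Since $1\le\Lambda\le\gamma\sigma/\eta$, the additive $2$ and the costs of Steps 2 and 3 fit within the second term of the bound.
\end{proof}

\section{Quantum Query Complexity of Tsallis Entropy Estimation}

We first evaluate the constant, and then prove the upper and lower bounds.

\begin{lemma}\label{lem:L}
For $q\ge2$ and $N\ge2$,
\[
 \Bigl(1-\bigl((2q-1)(N-1)\bigr)^{1-q}\Bigr)L_q\le L_{q,N}\le L_q.
\]
In particular, uniformly in $N$, we have $L_{q,N}=\Theta(\sqrt q)$, and $L_{q,N}\sim\sqrt{2q/e}$ as $q\to\infty$.
\end{lemma}

\begin{proof}
Put $x=\mathrm F_q^{1/q}$. Monotonicity of $\ell^p$ norms gives $\mathrm F_{2q-1}\le x^{2q-1}$, so
\begin{equation}\label{eq:V}
 \mathrm V_q\le x^{2q-1}(1-x).
\end{equation}
The right side is largest at $x_0=1-\frac1{2q}$, where it equals $L_q^2/(4q^2)$.
Conversely, the spectrum $(x_0,y,\dots,y)$ with $y=\frac{1-x_0}{N-1}$ has $\mathrm V_q=x_0(1-x_0)(x_0^{q-1}-y^{q-1})^2$, and $x_0/y=(2q-1)(N-1)$.
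\end{proof}

\subsection{Upper bounds}

We begin with an estimator that is optimal up to a constant factor. It supplies the rough estimates and handles the remainders.
It splits the target by polynomial degree, as in classical multilevel trace estimation \cite{HT21}. The quantum multi-level methods of \cite{CGL26,HLZ26} split by the size of the eigenvalues.

\begin{lemma}\label{lem:levels}
Let $\alpha\in(0,1]$ and $D\ge1$. Suppose that $\|r\|_\infty\le a$ and $E_d(r)\le a(D/d)^{1+\alpha}$ for all $d\ge1$.
For all $\eta>0$ and $\delta\le1/3$, one can estimate $\tr(\rho\,r(\rho))$ to error $\eta$ with failure probability $\delta$ using $O_\alpha(aD\log(1/\delta)/\eta)$ queries.
\end{lemma}

\begin{proof}
Let $p_j$ be a best approximation to $r$ of degree at most $\lceil2^jD\rceil$ for $j\ge0$, and let $p_{-1}=0$.
Then $\|p_j-p_{j-1}\|_\infty\le5a\,2^{-j(1+\alpha)}$. Choose $j_*$ with $\|r-p_{j_*}\|_\infty\le\eta/2$.

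For $0\le j\le j_*$, apply Lemma~\ref{lem:poly} to $p_j-p_{j-1}$ with error $\frac12(1-2^{-\alpha/2})2^{-j\alpha/2}\eta$ and failure probability $2^{-j-1}\delta$, and add the results.
The errors sum to at most $\eta/2$ and the failure probabilities to at most $\delta$. The number of queries is
\[
 O_\alpha\Bigl(\frac{aD}\eta\sum_{j\ge0}2^{-j\alpha/2}\bigl(j+\log(1/\delta)\bigr)\Bigr)=O_\alpha\Bigl(\frac{aD\log(1/\delta)}\eta\Bigr).\qedhere
\]
\end{proof}

\begin{theorem}[Removing the logarithm]\label{thm:logfree}
For $q\in\mathcal I$, $\eta>0$ and $\delta\le1/3$, one can estimate $\mathrm F_q$ to error $\eta$ with failure probability $\delta$ using $O(\sqrt q\log(1/\delta)/\eta)$ queries.
\end{theorem}

\begin{proof}
For $q=2$, use Lemma~\ref{lem:poly}. Otherwise let $g_q(x)=|x|^{q-1}$, so that $\mathrm F_q=\tr(\rho\,g_q(\rho))$.
For $q\ge3$,
\[
 \Bigl|\frac{d^2}{d\theta^2}g_q(\cos\theta)\Bigr|\le(q-1)(q-2)|\cos\theta|^{q-3}\sin^2\theta+(q-1)\le3q,
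\]
because $y^s(1-y)\le1/(s+1)$ for $y\in[0,1]$ and $s\ge0$. Fact~\ref{fact:jackson} gives
\begin{equation}\label{eq:Ed}
 E_d(g_q)\le\min\{1,\ O(q/d^2)\}\qquad(q\ge3).
\end{equation}
For $2+\tau\le q<3$, we have $\|g_q\|_{1,\tau}=O(1)$.
In both ranges $E_d(g_q)=O((\sqrt q/d)^{1+\tau})$. Apply Lemma~\ref{lem:levels} with $a=O(1)$ and $D=\sqrt q$.
\end{proof}

\begin{theorem}[Upper bound with the sharp constant]\label{thm:upper}
As $\eta=(q-1)\eps\to0$, we have $Q(q,\eps,\delta,N)\le(1+o(1))\,c_\delta L_{q,N}/\eta$, uniformly in $q\in\mathcal I$, $N\ge2$ and $\delta\le1/3$.
\end{theorem}

\begin{proof}
Write $L=L_{q,N}$. It suffices to achieve, uniformly, error $(1+o(1))\eta$ and failure probability $(1+o(1))\delta$ within the stated budget.
Indeed, we can then decrease $\eta$ and $\delta$ slightly and use \eqref{eq:stable}.
If this uniform statement failed, it would fail by a fixed margin along a sequence of tuples $(q,\eta,\delta,N)$ with $\eta\to0$.
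We therefore fix such a sequence, take all limits along it, and pass to subsequences freely.
All estimates below are uniform in the oracle.

Put $\gamma=\eta^{1/50}$. The budget is $\Theta(\sqrt q\log(1/\delta)/\eta)$, and we call a cost \emph{negligible} if it is $o(1)$ times the budget.
After passing to a subsequence, one of three cases holds: $q$ converges; $q\to\infty$ with $q\le\eta^{-3/2}$; or $q>\eta^{-3/2}$.

\medskip\noindent\textbf{Plan for the first two cases.}
We write $\mathrm F_q=\tr p(\rho)+\tr(\rho\,r(\rho))$ with a polynomial $p$, so that the following hold.
\begin{enumerate}
\item[(i)] For some positive $\nu=o(1)$, the remainder $\tr(\rho\,r(\rho))$ can be estimated to any error $\Delta$ with any failure probability $\beta\le1/3$ using $O(\nu\sqrt q\log(1/\beta)/\Delta)$ queries.
\item[(ii)] Lemma~\ref{lem:ustat} gives an observable for $\tr p(\rho)$ that meets the assumptions of Theorem~\ref{thm:meta}, including \eqref{eq:cond}, with $\sigma=(1+o(1))L/2$.
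\end{enumerate}
This is enough. Taking $\Delta=\sqrt\nu\,\eta$ and $\beta=\sqrt\nu\,\delta$ in (i) estimates the remainder at negligible cost.
Theorem~\ref{thm:logfree} estimates $\mathrm F_q$ to error $\eta/(2\gamma)$ with failure probability $\gamma\delta$, also at negligible cost.
The difference of these estimates serves as $b$.
Theorem~\ref{thm:meta} then estimates $\tr p(\rho)$ with $(1+o(1))c_\delta L/\eta$ queries, and we add back the estimate of the remainder.

\medskip\noindent\textbf{Case 1: $q\to q_*<\infty$.}
If $q=2$ throughout, take $p(x)=x^2$ and $r=0$, so that (i) is trivial. Otherwise we may assume $q\ge2+\tau$ throughout.
Put $s=1+\tau$ and $\alpha=1-1/s$.
The functions $g_q''=(q-1)(q-2)|x|^{q-3}$ are dominated by a multiple of $|x|^{\tau-1}\in L^s[-1,1]$, so they converge to $g_{q_*}''$ in $L^s$.
If $f'$ is absolutely continuous and $f(0)=f'(0)=0$, H\"older's inequality gives $\|f\|_{1,\alpha}=O(\|f''\|_{L^s})$.
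Hence $\|g_q-g_{q_*}\|_{1,\alpha}\to0$.
Since polynomials are dense in $L^s$, there are also polynomials $g^{(\ell)}$ with $\|g^{(\ell)}-g_{q_*}\|_{1,\alpha}\to0$ as $\ell\to\infty$.

Take $p(x)=xg^{(\ell)}(x)$ and $r=g_q-g^{(\ell)}$, where $\ell\to\infty$ along our sequence.
Then $\|r\|_{1,\alpha}=o(1)$, and (i) follows from Fact~\ref{fact:jackson} and Lemma~\ref{lem:levels}.

For (ii), take $m=\lceil\eta^{-1/4}\rceil$, $k=\deg p$ and $B=1+\sum_j|p_j|$. Let $\ell$ grow so slowly that $k^2B^2=o(m)$; for $q=2$ this is automatic.
On $[0,1]$ we have $p'(x)=qx^{q-1}-r(x)-xr'(x)=qx^{q-1}+o(1)$ uniformly. Thus Lemma~\ref{lem:ustat} gives
\[
 m\Var_\Psi(X)\le q^2\mathrm V_q+o(1)\le(1+o(1))L^2/4.
\]
Finally, $\eta\Lambda/\sigma=O(\eta mB)=O(\eta^{5/8})$ while $\gamma^5=\eta^{1/10}$, so \eqref{eq:cond} eventually holds.

\medskip\noindent\textbf{Case 2: $q\to\infty$ and $q\le\eta^{-3/2}$.}
Take $k=\lfloor q\rfloor$, $p(x)=x^k$ and $r=g_q-g_k$.
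Then $\|r\|_\infty\le\max_{[0,1]}x^{k-1}(1-x)\le1/k$. By \eqref{eq:Ed},
\[
 E_d(r)=O\bigl(\min\{1/q,\ q/d^2\}\bigr)=O\bigl(q^{-1/4}(\sqrt q/d)^{3/2}\bigr).
\]
So Lemma~\ref{lem:levels} gives (i) with $\nu=q^{-1/4}$.
For (ii), take $B=1$ and $m=\lceil k\eta^{-1/8}\rceil$. By Lemmas~\ref{lem:ustat} and~\ref{lem:L},
\[
 m\Var_\Psi(X)\le L_k^2/4+k\eta^{1/8}=(1+o(1))L^2/4.
\]
Here $\eta\Lambda/\sigma=O(\eta^{7/8}\sqrt q)=O(\eta^{1/8})$, so \eqref{eq:cond} eventually holds.

\medskip\noindent\textbf{Case 3: $q>\eta^{-3/2}$.}
Let $G=\mathrm F_2^{q/2}$ and $s=1-\mathrm F_2$. We have $\|\rho\|^q\le\mathrm F_q\le G$.
Since $\mathrm F_2\le\|\rho\|$, we also have $\mathrm F_2-\|\rho\|^2\le(1-\|\rho\|)^2\le s^2$. Therefore
\[
 0\le G-\mathrm F_q\le\frac q2\,\mathrm F_2^{q/2-1}s^2\le\frac q2\,s^2e^{-(q/2-1)s}=O(1/q)=o(\eta),
\]
and it suffices to estimate $G$.

Write $\mathrm F_2=\cos\vartheta$ with $\vartheta\in[0,\pi/2]$, and put $z=\vartheta\sqrt q/2$.
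Consider the swap of the two $\mathsf A$ registers of $\psi^{\otimes2}$ followed by the reflection about $\psi^{\otimes2}$.
The state $\psi^{\otimes2}$ is a combination of eigenvectors of this unitary with phases $\pm\vartheta$.
By Lemma~\ref{lem:pe}, we can therefore estimate $z$ to error $\Delta\le1$ with failure probability $\beta$ using $O(\sqrt q\log(1/\beta)/\Delta)$ queries.

First obtain $\tilde z$ within $\eta/\sqrt\gamma=o(1)$ of $z$, with failure probability $\gamma\delta$. This has negligible cost.
Let $\xi>0$ be a small absolute constant.

Suppose that $\tilde z\notin[\xi,1/\xi]$.
From $G=\cos^{q/2}\vartheta$ and $\cos\vartheta\le e^{-\vartheta^2/2}$, we get $|dG/dz|\le2ze^{-z^2/2}$ for $q\ge4$.
This is at most $3\xi$ on the interval of values of $z$ consistent with $\tilde z$.
Estimate $z$ again, to error $\eta/(3\xi)$ with failure probability $\delta$, and clip the result to that interval.
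This determines $G$ to error $\eta$ with $O(\xi\sqrt q\log(1/\delta)/\eta)$ queries, which is below $c_\delta L/\eta$ if $\xi$ is small enough.

Suppose instead that $\tilde z\in[\xi,1/\xi]$. Then $1-\sqrt{\mathrm F_2}=(1+o(1))\tilde z^2/q$.
Apply Lemma~\ref{lem:ustat} with $p(x)=x^2$, $B=1$ and $m=\lceil\eta^{-1/4}\rceil$. By \eqref{eq:V},
\[
 m\Var_\Psi(X)\le4\mathrm V_2+\frac4m(1-\mathrm F_2^2)\le\Bigl(4+\frac{16}m\Bigr)\bigl(1-\sqrt{\mathrm F_2}\bigr),
\]
so we may take $\sigma=(2+o(1))\tilde z/\sqrt q$.
Use Theorem~\ref{thm:meta} with $\eta'=2e^{\tilde z^2}\eta/q$ in place of $\eta$ and with $b=\cos(2\tilde z/\sqrt q)$.
Its assumptions eventually hold, since $|b-\mathrm F_2|=O(\eta'/\sqrt\gamma)$ and $\eta'\Lambda/\sigma=O(\eta m)=O(\eta^{3/4})$.

Within distance $o(1/q)$ of $\mathrm F_2$, the derivative of $x^{q/2}$ is $(1+o(1))\frac q2e^{-\tilde z^2}$.
Raising the estimate to the power $q/2$ therefore gives $G$ to error $(1+o(1))\eta$.
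Up to negligible terms, the number of queries is
\[
 \frac{2c_\delta\sigma}{\eta'}=(1+o(1))\,2\tilde ze^{-\tilde z^2}\,\frac{c_\delta\sqrt q}\eta\le(1+o(1))\sqrt{\frac{2q}e}\,\frac{c_\delta}\eta=(1+o(1))\frac{c_\delta L}\eta.\qedhere
\]
\end{proof}

\subsection{Lower bounds}

\begin{theorem}[Lower bound with the sharp constant]\label{thm:lower}
As $\eta=(q-1)\eps\to0$, we have $Q(q,\eps,\delta,N)\ge(1-o(1))\,c_\delta L_{q,N}/\eta$, uniformly in real $q\ge2$, $N\ge2$ and $\delta\le1/3$.
This holds even if $\rho$ is promised to be diagonal.
\end{theorem}

\begin{proof}
Write $L=L_{q,N}$ and $\gamma=\sqrt\eta$.

\emph{The hard family.}
Let $(p_j)$ be a distribution on $N$ points that maximizes $\mathrm V_q$. With $\mathrm F_q$ and $\mathrm V_q$ evaluated at this distribution, put
\[
 a_j=\sqrt{p_j},\qquad b_j=\frac{\sqrt{p_j}\,(p_j^{q-1}-\mathrm F_q)}{\sqrt{\mathrm V_q}},\qquad a_j(\theta)=a_j\cos\theta+b_j\sin\theta.
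\]
The vectors $\sum_ja_j\ket j\ket j$ and $\sum_jb_j\ket j\ket j$ are orthonormal.
Let $\cO_\theta$ be a fixed unitary preparing the first, followed by the rotation by $\theta$ in their plane.
Then $\cO_\theta$ is an oracle for the distribution $(a_j(\theta)^2)_j$, and its entries are trigonometric polynomials of degree at most one.

The power sum $f(\theta)=\sum_j|a_j(\theta)|^{2q}$ satisfies $f'(0)=2q\sqrt{\mathrm V_q}=L$ and
\[
 f''(\theta)=2q(2q-1)\sum_j|a_j(\theta)|^{2q-2}a_j'(\theta)^2-2qf(\theta).
\]
The numbers $r_j=a_j(\theta)^2+a_j'(\theta)^2=a_j^2+b_j^2$ are at most $1$ and sum to $2$.
The $j$-th summand is at most $r_j^q\max_{[0,1]}y^{q-1}(1-y)\le r_j/q$. Hence $|f''|\le8q$.
So $f'\ge(1-\gamma)L$ on $[-W,W]$, where $W=\gamma L/(8q)$.

\emph{Estimating the angle.}
Take a $T$-query estimator of the power sum with error $\eta$ and failure probability $\delta$.
Clip its output to $f([-W,W])$ and invert $f$ there.
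For every $|\theta|\le W$, the result $\tilde\theta$ is within $\Delta=\eta/((1-\gamma)L)$ of $\theta$ with probability at least $1-\delta$.

Defer all measurements. The final state $\Phi(\theta)$ is a vector-valued trigonometric polynomial of degree at most $T$, so it stays in a fixed finite-dimensional space.
On that space, the measurement of $\tilde\theta$ has the form $M_z\,\nu(dz)$ for positive semidefinite matrices $M_z$ and a measure $\nu$.
Thus $\tilde\theta$ has density $\|u_z(\theta)\|^2$ with respect to $\nu$, where $u_z=M_z^{1/2}\Phi$ again has degree at most $T$.

\emph{Concentration.}
Choose a function $\omega$ of total energy $1$ and bandwidth $c_{\gamma\delta}/W$ that has energy $1-\gamma\delta$ on $[-W,W]$.
Each product $\omega u_z$ has bandwidth $T'=T+c_{\gamma\delta}/W$. Therefore
\begin{align*}
 1-(1+\gamma)\delta
 &\le\int_{\mathbb R}|\omega(\theta)|^2\,\Pr\nolimits_\theta\bigl[|\tilde\theta-\theta|\le\Delta\bigr]\,d\theta
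 =\int\!\!\int_{z-\Delta}^{z+\Delta}\|\omega(\theta)u_z(\theta)\|^2\,d\theta\,\nu(dz)\\
 &\le\lambda(T'\Delta)\int\!\!\int_{\mathbb R}\|\omega(\theta)u_z(\theta)\|^2\,d\theta\,\nu(dz)=\lambda(T'\Delta).
\end{align*}
Hence $T'\Delta\ge c_{(1+\gamma)\delta}$, that is,
\[
 T\ge(1-\gamma)\frac{c_{(1+\gamma)\delta}L}\eta-\frac{8q\,c_{\gamma\delta}}{\gamma L}.
\]
By \eqref{eq:stable}, the first term is $(1-o(1))c_\delta L/\eta$.
Since $L^2=\Theta(q)$, the second is $O(\sqrt\eta\log(1/\eta))\cdot c_\delta L/\eta$.
\end{proof}

\appendix

\section{Phase Estimation with a Prolate Window}\label{app:pe}

\begin{proof}[Proof of Lemma~\ref{lem:pe}]
Choose $f$ of total energy $1$ and bandwidth $n$ with energy $1-\delta$ on $[-c_\delta/n,c_\delta/n]$.
For $s\in(0,1)$, the function $g_s(x)=(2\pi)^{-1/2}\sum_{j\in\mathbb Z}\hat f(j+s)e^{ijx}$ is a trigonometric polynomial of degree at most $n$.
For $l\in\mathbb Z$ we have $f(x+2\pi l)=\int_0^1g_s(x)e^{isx}e^{2\pi ils}\,ds$. By Parseval's identity,
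\[
 \int_0^1|g_s(x)|^2\,ds=\sum_{l\in\mathbb Z}|f(x+2\pi l)|^2.
\]
Hence some nonzero $g_s$ has at least a $1-\delta$ fraction of its energy on the circle within distance $c_\delta/n$ of $0$.
Normalize it to $g(x)=(2\pi)^{-1/2}\sum_{|j|\le n}a_je^{ijx}$ with $\sum_j|a_j|^2=1$.

Prepare $\sum_ja_j\ket j$ and apply the controlled powers to obtain $\sum_ja_je^{ij\phi}\ket j$.
Measure with the POVM $\proj{e_x}\,dx/(2\pi)$, where $\ket{e_x}=\sum_{|j|\le n}e^{ijx}\ket j$.
This is a Fourier-basis measurement with a uniformly random offset.
The outcome $x$ has density $|g(\phi-x)|^2$, which proves the claim.
\end{proof}

\section{Variance of Quantum U-Statistics}\label{app:ustat}

\begin{proof}[Proof of Lemma~\ref{lem:ustat}]
On $\cH^{\otimes k}$, let $Y_j$ be the average of all $j$-cycles acting on the $\mathsf A$ registers, with $Y_1=I$. Put $Y=\sum_jp_jY_j$.
Then $Y$ is Hermitian, commutes with permutations of the copies, and has norm at most $B$.
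A $j$-cycle has mean $\tr(\rho^j)$ \cite{EAO02}, so for every unit vector $\psi$,
\begin{equation}\label{eq:mean}
 \ip{\psi^{\otimes k}}{Y\psi^{\otimes k}}=\tr p(\rho)=F.
\end{equation}
Let $X$ be the average of $Y$ over all $k$-element subsets of the $m$ copies.

Decompose each copy as $\mathbb C\psi\oplus\psi^\perp$. By symmetry,
\[
 Y\psi^{\otimes k}=\sum_{S\subseteq[k]}y_{|S|}[S].
\]
Here $y_j\in(\psi^\perp)^{\otimes j}$ is symmetric, and $y_j[S]$ denotes $y_j$ on the copies in $S$ and $\psi$ on all others.
The summands are orthogonal and $y_0=F$, so $\sum_{j\ge1}\binom kj\|y_j\|^2\le B^2-F^2$.

A given $j$-element subset of $[m]$ lies in a random $k$-element subset with probability $\pi_j=\binom kj/\binom mj\le(k/m)^j$.
Hence $X\Psi=\sum_{S\subseteq[m],\,|S|\le k}\pi_{|S|}\,y_{|S|}[S]$, and
\[
 \Var_\Psi(X)=\sum_{j=1}^k\pi_j\binom kj\|y_j\|^2\le\frac{k^2}m\|y_1\|^2+\frac{k^2}{m^2}(B^2-F^2).
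\]
Finally, differentiate \eqref{eq:mean} along $\psi\cos\theta+\chi\sin\theta$ at $\theta=0$, for any unit vector $\chi\perp\psi$. This gives
\[
 2k\operatorname{Re}\ip\chi{y_1}=2\operatorname{Re}\ip\chi{(p'(\rho)\otimes I)\psi}.
\]
So $ky_1$ is the projection of $(p'(\rho)\otimes I)\psi$ onto $\psi^\perp$, and $k^2\|y_1\|^2=\tr(\rho\,p'(\rho)^2)-(\tr\rho\,p'(\rho))^2$.
\end{proof}

\end{document}
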